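\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\newcommand{\SU}{\mathbf{SU}(N)}
\newcommand{\su}{\mathfrak{su}(N)}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Hin}{H_{\mathrm{in}}}
\newcommand{\Hfin}{H_{\mathrm{fin}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Existence of Quantum Splines via a Galerkin Method\\ in the Lie Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
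\maketitle

\begin{abstract}
Lin, Lue, and Tran obtain the quantum splines of Brody, Holm, and Meier as limits of a gradient flow that couples a fourth-order equation to harmonic map heat flows. We give a short proof of their theorem on global existence, H\"older regularity, and subconvergence. With the derivative of the Hamiltonian as the main unknown, the energy is a squared Hilbert norm and the natural boundary conditions are linear. Two estimates for a Galerkin scheme then give a solution for all time, with no fixed point argument and no hierarchy of higher-order energies. Regularity follows from Schauder theory for scalar equations with constant coefficients. We also show that the alternative terminal condition in the original statement, a constant nonzero velocity, is overdetermined, and we prove the theorem for a prescribed terminal Hamiltonian in its place.
\end{abstract}

\tableofcontents

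\section{Introduction}

A quantum spline, in the sense of Brody, Holm, and Meier \cite{BHM12}, is a unitary evolution that passes near given targets at given times while its Hamiltonian changes as little as possible. In the formulation of Lin, Lue, and Tran \cite{LLT26}, one fixes points $p_0,\dots,p_q\in\SU$, times $x_l=l$, a number $\sigma>0$, and a traceless Hermitian matrix $\Hin$. Among the solutions of
\[
U_x=-\ii HU\quad\text{on } I=(x_0,x_q),\qquad U(x_0)=p_0,\qquad H(x_0)=\Hin,
\]
one seeks critical points of
\begin{equation}\label{eq:J}
\frac12\int_I|H_x|^2\,dx+\frac1{2\sigma^2}\sum_{l=1}^q\operatorname{dist}^2\bigl(U(x_l),p_l\bigr).
\end{equation}
Norms and distances come from $\langle A,B\rangle=\operatorname{Re}\tr(B^*A)$.

Following Lin and Tran \cite{LT26}, the paper \cite{LLT26} replaces each squared distance by the Dirichlet integral of a curve $V_l$ from $p_l$ to $U(x_l)$, and lets the resulting network evolve by gradient flow. Its main theorem states that the flow exists for all time in parabolic H\"older spaces and subconverges to a spline. The proof there, the only earlier one we know, follows the method used for elastic networks \cite{DLP19,DLP21}. It verifies Solonnikov's complementary conditions for a system on the network, constructs a local solution by contraction, and continues it by estimating energies of every order. Several of these steps rest on lemmas of \cite{LT26}.

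In this article we prove the theorem by a change of unknowns. In terms of
\[
w=\bigl(-\ii H_x,\ \sigma^{-1}V_xV^*\bigr)
\]
the energy is $\frac12\|w\|_{L^2}^2$, and the flow with all its boundary conditions becomes the single equation
\begin{equation}\label{eq:weak}
(w_t,\phi)+(L_ww,L_w\phi)=0\qquad\text{for all }\phi\in\cX .
\end{equation}
Here $\cX$ is a fixed linear space, and the operator $L_w$ depends affinely on $w$. Testing with $w$ and with $w_t$ bounds the Galerkin approximations for all time. The curves are recovered from linear ordinary differential equations, so they lie in $\SU$ automatically. Parabolic theory is needed only afterwards, for regularity, and only for the scalar operators $\partial_t-\sigma^2\partial_y^2$ and $\partial_t+\partial_y^4$ on an interval. We use no result of \cite{LLT26} or \cite{LT26}. The method relies on the group structure and does not apply to the general manifolds of \cite{LT26}.

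The individual tools are classical. The reduction of Riemannian cubics to the Lie algebra goes back to \cite{NHP89}; see also \cite{N03,GHMRV12} and, for quantum splines, \cite{BHM12,ACCCS18}. Evolving the differential invariants of a curve in place of the curve is familiar from Hasimoto \cite{H72}. The two Galerkin estimates are modelled on those for the two-dimensional Navier--Stokes equations \cite{T77}. Bootstrapping with time cut-offs is standard and is also used in \cite{LT26,LLT26}. Our contribution is the formulation \eqref{eq:weak} and the proof that it contains all the junction conditions.

We record the formulas on which the reduction rests; equivalent ones appear in \cite{LLT26}. On $\su$ we have $\langle[X,Y],Z\rangle=\langle X,[Y,Z]\rangle$, and the curvature tensor of $\SU$ is $R(XU,YU)ZU=-\frac14[[X,Y],Z]U$. Put $\xi=U_xU^*=-\ii H$ and $a=\xi_x$. For $Y$ with values in $\su$, the tangential part of $(YU)_x=(Y_x+Y\xi)U$ is $D_x(YU)=(Y_x+\frac12[Y,\xi])U$. Hence
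\begin{equation}\label{eq:cov}
\begin{gathered}
D_xU_x=aU,\qquad D_x^2U_x=\bigl(a_x+\tfrac12[a,\xi]\bigr)U,\\
\cL(U):=-D_x^3U_x-R(D_xU_x,U_x)U_x=-\bigl(a_{xx}+[a_x,\xi]\bigr)U .
\end{gathered}
\end{equation}
A \emph{Riemannian cubic} is a curve with $\cL(U)=0$.

\section{The Gradient Flow for Quantum Spline Interpolation}

Let $I_l=(x_{l-1},x_l)$. A function $f$ on $I$ is regarded as a family of functions $f_l$ on $\bar I_l$, $1\le l\le q$, and is differentiated piecewise. Its jumps are
\[
\Delta_lf=f_{l+1}(x_l)-f_l(x_l),\qquad 1\le l\le q,\qquad\text{where } f_{q+1}:=0 .
\]
A \emph{network} is a pair $(U,V)$ of such functions with values in $\SU$. Its energy, which takes the place of \eqref{eq:J}, is
\[
\cF_\sigma(U,V)=\frac12\int_I|D_xU_x|^2\,dx+\frac1{2\sigma^2}\int_I|V_x|^2\,dx .
\]
The gradient flow of \cite{LLT26} is
\begin{equation}\label{eq:flow}
U_t=\cL(U),\qquad V_t=\sigma^2D_xV_x,\qquad (U,V)(0,\cdot)=(U_0,V_0),
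\end{equation}
with the boundary conditions
\begin{align}
&U(x_0)=p_0,\quad U_x(x_0)=-\ii\Hin p_0,\quad V_l(x_{l-1})=p_l, && l\le q,\label{eq:B1}\\
&V_l(x_l)=U_l(x_l), && l\le q,\label{eq:B2}\\
&\Delta_lU=\Delta_lU_x=\Delta_lD_xU_x=0,\quad \Delta_lD_x^2U_x+\sigma^{-2}V_{l,x}(x_l)=0, && l<q.\label{eq:B3}
\end{align}
The end $x_q$ is either free, or clamped by prescribing a traceless Hermitian matrix $\Hfin$:
\begin{align}
&D_xU_x=0, && D_x^2U_x=\sigma^{-2}V_{q,x} &&\text{at }x_q,\tag{F}\label{eq:F}\\
&U_x=-\ii\Hfin U, && D_x^2U_x+\tfrac12[H_x,\Hfin]U=\sigma^{-2}V_{q,x} &&\text{at }x_q.\tag{C}\label{eq:C}
\end{align}
For $\alpha_1,\alpha_2\in(0,1)$, let $\Theta_{\mathcal P}$ be the set of networks with $U\in C^2(\bar I)$, $U_l\in C^{4+\alpha_1}(\bar I_l)$, and $V_l\in C^{2+\alpha_2}(\bar I_l)$ that satisfy \eqref{eq:B1} and \eqref{eq:B2}.

\begin{definition}[Compatibility of order $0$]\label{def:cc}
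A datum $(U_0,V_0)\in\Theta_{\mathcal P}$ is \emph{compatible} if it satisfies \eqref{eq:B3}, the chosen terminal condition, and
\begin{equation}\label{eq:cc}
\begin{aligned}
&\cL(U_0)(x_0)=0, &\quad& \Delta_l\cL(U_0)=0 &\quad&(l<q),\\
&D_x\partial_xV_{l,0}(x_{l-1})=0, && \sigma^2D_x\partial_xV_{l,0}(x_l)=\cL(U_{l,0})(x_l) &&(l\le q).
\end{aligned}
\end{equation}
\end{definition}

For $m\in\{2,4\}$ and non-integer $s>0$, we abbreviate the parabolic H\"older space $C^{s/m,\,s}$ to $C^s_m$. Thus $u\in C^s_m$ means that each $\partial_t^k\partial_x^ju$ with $\nu:=s-mk-j>0$ is bounded and continuous, is $\nu$-H\"older in $x$ if $\nu<1$, and is $\frac\nu m$-H\"older in $t$ if $\nu<m$. All H\"older bounds are understood to be uniform, also on unbounded time intervals.

\begin{theorem}\label{thm:main}
Let $\sigma>0$ and $\alpha_1,\alpha_2\in(0,1)$ with $\alpha_1>2\alpha_2$. Choose \eqref{eq:F} or \eqref{eq:C}, and let $(U_0,V_0)\in\Theta_{\mathcal P}$ be compatible. Then \eqref{eq:flow}--\eqref{eq:B3}, with the chosen terminal condition, has a global solution such that $U(t,\cdot)\in C^2(\bar I)$ for all $t\ge0$ and, for every $l$,
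\begin{equation}\label{eq:reg}
\begin{gathered}
U_l\in C_4^{4+\alpha_1}\bigl([0,\infty)\times\bar I_l\bigr),\qquad
V_l\in C_2^{2+\alpha_2}\bigl([0,\infty)\times\bar I_l\bigr),\\
U_l,\,V_l\in C^\infty\bigl((0,\infty)\times\bar I_l\bigr).
\end{gathered}
\end{equation}
Along some sequence $t_j\to\infty$ the solution converges, smoothly on each $\bar I_l$, to a network $(U_\infty,V_\infty)\in\Theta_{\mathcal P}$ that satisfies all the boundary conditions. Each $U_{l,\infty}$ is a Riemannian cubic, and each $V_{l,\infty}$ is a geodesic.
\end{theorem}

\begin{remark}
This is \cite[Theorem 2.1]{LLT26}, with two necessary corrections.
\begin{enumerate}
\item In \cite[Definition 2.1]{LLT26} the condition $D_x\partial_xV_{l,0}=0$ is printed at $x_l$. It belongs at the fixed end $x_{l-1}$, where \eqref{eq:reg} and $V_l(t,x_{l-1})=p_l$ force it. We do not assume it at $x_l$.
\item The first terminal condition of \cite{LLT26}, which corresponds to the splines of \cite{BHM12}, is \eqref{eq:F}. The second is
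\begin{equation}\label{eq:literal}
U_x=\varphi_q'\ \ \text{(a constant matrix)},\qquad D_x^2U_x=\sigma^{-2}V_{q,x}\qquad\text{at }x_q .
\end{equation}
For $\varphi_q'=0$ this is \eqref{eq:C} with $\Hfin=0$. For $\varphi_q'\ne0$ it requires a fixed matrix to stay tangent to $\SU$ at the moving point $U(t,x_q)$, and the statement is then false in general (Proposition \ref{prop:counter}). Condition \eqref{eq:C} fixes $U_xU^*$ instead, and its second equation is the associated natural boundary condition.
\end{enumerate}
\end{remark}

\section{Construction of Solutions to the Gradient Flow}

The proof of Theorem \ref{thm:main} has three parts and treats \eqref{eq:F} and \eqref{eq:C} together.
\begin{description}
\item[1.] The change of unknowns (\S\ref{sec:pre}). We define $\cX$ and $L_w$ and prove a Green formula.
\item[2.] Long-time existence (\S\ref{sec:exist}). We solve \eqref{eq:weak} by Galerkin's method. One choice of test function then shows that the associated network solves the flow.
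\item[3.] Regularity and asymptotics (\S\ref{sec:reg}). At each junction the even and odd parts of $U$ solve scalar boundary value problems, and we bootstrap.
\end{description}
The counterexample in \S\ref{sec:counter} is not part of the proof.

\subsection{The Change of Unknowns}\label{sec:pre}

Let $\cH=L^2(I;\su)^2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for inner products and norms in $L^2$. To $w=(a,b)\in\cH$ we associate
\[
\xi=-\ii\Hin+\int_{x_0}^xa,\qquad \zeta=\sigma b,
\]
and the network determined by the linear equations
\begin{equation}\label{eq:ode}
U_x=\xi U,\quad U(x_0)=p_0,\qquad\qquad V_{l,x}=\zeta_lV_l,\quad V_l(x_{l-1})=p_l .
\end{equation}
It has values in $\SU$, and it satisfies $U\in C^1(\bar I)$, \eqref{eq:B1}, and $\cF_\sigma(U,V)=\frac12\|w\|^2$. The initial datum is the network of
\[
w_0=\bigl((U_{0,x}U_0^*)_x,\ \sigma^{-1}V_{0,x}V_0^*\bigr).
\]
We call \eqref{eq:B2}, together with $\xi(x_q)=-\ii\Hfin$ in case \eqref{eq:C}, the \emph{matching conditions}. We do not impose them on $w$; the evolution will preserve them.

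Let $\cX$ be the space of all $\phi=(f,g)\in\cH$ with $f_l\in W^{2,2}(I_l)$ and $g_l\in W^{1,2}(I_l)$ such that
\begin{equation}\label{eq:X}
\begin{gathered}
\Delta_lf=0\quad(l<q),\qquad \Delta_lf_x+\sigma^{-1}g_l(x_l)=0\quad(l\le q),\\
f(x_q)=0\quad\text{in case \eqref{eq:F}} .
\end{gathered}
\end{equation}
With the product Sobolev norm, $\cX$ is a separable Hilbert space, compactly embedded in $\cH$. If $w$ has this Sobolev regularity and the matching conditions hold, then
\begin{equation}\label{eq:equiv}
\text{the network of $w$ satisfies all the boundary conditions}\iff w\in\cX .
\end{equation}
This is read off from \eqref{eq:cov}: the term $\frac12[a,\xi]$ does not jump where $a$ is continuous, and at $x_q$ it vanishes in case \eqref{eq:F} and is cancelled in case \eqref{eq:C}. In particular, $w_0\in\cX$.

Define
\[
L_w\phi=\bigl(f_{xx}+[f_x,\xi],\ -\sigma(g_x+[g,\zeta])\bigr).
\]
For $d=(d_1,d_2)\in\cH$, the difference
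\[
K_d\phi:=L_{w+d}\phi-L_w\phi=\Bigl(\bigl[f_x,\textstyle\int_{x_0}^xd_1\bigr],\ -\sigma^2[g,d_2]\Bigr)
\]
is linear in $d$ and independent of $w$. We have
\begin{equation}\label{eq:two}
\|K_d\phi\|\le C\|d\|\,\|\phi\|_\cX,\qquad\quad
\|\phi\|_\cX\le C_M\bigl(\|L_w\phi\|+\|\phi\|\bigr)\quad\text{if }\|w\|\le M .
\end{equation}
The first inequality is immediate. The second holds because the brackets in $L_w\phi$ have norm at most $C_M(\|f_x\|+\|g\|_{L^\infty})$, and $\|f_x\|+\|g\|_{L^\infty}\le\delta\|\phi\|_\cX+C_\delta\|\phi\|$ for every $\delta>0$. Neither inequality uses \eqref{eq:X}.

Now let $w$ depend on $t$. The solutions $U\in W^{1,2}(I)$ and $V_l\in W^{1,2}(I_l)$ of \eqref{eq:ode} are given by Dyson series that converge on all of $\cH$, so they depend smoothly on $w$. Wherever $t\mapsto w(t)\in\cH$ is differentiable, we may therefore define the $\su$-valued functions
\[
\eta=U_tU^*,\qquad\theta=V_tV^*,\qquad\text{and put}\quad v=(\eta,\sigma^{-2}\theta).
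\]
Since $L_ww=(a_{xx}+[a_x,\xi],-\zeta_x)$ and $D_xV_x=\zeta_xV$, the differential equations in \eqref{eq:flow} say exactly that
\begin{equation}\label{eq:v}
v=-L_ww .
\end{equation}

\begin{lemma}[Green formula]\label{lem:green}
Wherever $t\mapsto w(t)\in\cH$ is differentiable, every $\phi=(f,g)\in\cX$ satisfies
\[
(w_t,\phi)=(v,L_w\phi)+\frac1\sigma\sum_{l=1}^q\langle\theta_l-\eta,g_l\rangle(x_l)+\langle\xi_t,f\rangle(x_q).
\]
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:ode} in $t$ gives
\[
\xi_t=\eta_x+[\eta,\xi],\qquad\zeta_t=\theta_x+[\theta,\zeta],\qquad \eta(x_0)=\theta_l(x_{l-1})=0 .
\]
Moreover $\xi_t(x_0)=0$, and $\xi_t$, $\eta$, $f$ are continuous on $\bar I$. Integration by parts yields
\begin{align*}
\int_I\langle a_t,f\rangle
&=\langle\xi_t,f\rangle(x_q)-\int_I\langle\eta_x+[\eta,\xi],f_x\rangle\\
&=\langle\xi_t,f\rangle(x_q)+\sum_{l=1}^q\langle\eta(x_l),\Delta_lf_x\rangle+\int_I\langle\eta,f_{xx}+[f_x,\xi]\rangle,\\
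\int_I\langle b_t,g\rangle
&=\frac1\sigma\sum_{l=1}^q\langle\theta_l,g_l\rangle(x_l)-\frac1\sigma\int_I\langle\theta,g_x+[g,\zeta]\rangle .
\end{align*}
Add the two identities and use $\Delta_lf_x=-\sigma^{-1}g_l(x_l)$.
\end{proof}

\subsection{The Long-Time Existence}\label{sec:exist}

\begin{theorem}[Global solutions in Sobolev spaces]\label{thm:strong}
Under the assumptions of Theorem \ref{thm:main}, there is a family of networks $(U,V)(t,\cdot)$, $t\ge0$, that starts at $(U_0,V_0)$, solves \eqref{eq:flow} almost everywhere, and satisfies all the boundary conditions for every $t$. Moreover, for every $l$,
\begin{equation}\label{eq:strong}
\sup_{t\ge0}\bigl(\|U_l\|_{W^{4,2}}+\|V_l\|_{W^{2,2}}\bigr)<\infty,\qquad
U_t,V_t\in (L^\infty\cap L^2)\bigl(0,\infty;L^2(I)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{(i) Two estimates.} Choose finite-dimensional subspaces $\cX_1\subset\cX_2\subset\cdots$ with $w_0\in\cX_1$ and with dense union in $\cX$. Let $w^n(t)\in\cX_n$ solve
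\begin{equation}\label{eq:gal}
(w^n_t,\phi)+(L_{w^n}w^n,L_{w^n}\phi)=0\quad\text{for all }\phi\in\cX_n,\qquad w^n(0)=w_0 .
\end{equation}
This is an ordinary differential equation with a polynomial vector field. In this step we drop the index $n$ and put $r=L_ww$ and $e=\|r\|^2$. Constants do not depend on $n$ or $t$.

The choice $\phi=w$ gives $\frac12\frac d{dt}\|w\|^2+e=0$. So $w$ exists for all $t\ge0$, and with \eqref{eq:two} we get
\begin{equation}\label{eq:est1}
\|w\|\le\|w_0\|,\qquad\int_0^\infty e\,dt\le\tfrac12\|w_0\|^2,\qquad\|w\|_\cX^2\le C(1+e).
\end{equation}
Since $r_t=L_ww_t+K_{w_t}w$, the choice $\phi=w_t$ gives
\[
\|w_t\|^2+\tfrac12e'=(r,K_{w_t}w)\le C\|r\|\,\|w_t\|\,\|w\|_\cX\le\tfrac12\|w_t\|^2+Ce(1+e).
\]
In particular $(\log(1+e))'\le Ce$. The value $e(0)$ does not depend on $n$, so \eqref{eq:est1} shows that $e\le C$. Integrating the last display, we conclude that
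\begin{equation}\label{eq:est2}
\sup_{t\ge0}\|w\|_\cX^2+\int_0^\infty\bigl(\|w_t\|^2+\|L_ww\|^2\bigr)\,dt\le C .
\end{equation}

\textbf{(ii) The limit.} By \eqref{eq:est2} and the Arzel\`a--Ascoli theorem, a subsequence of $w^n$ converges in $\cH$, locally uniformly in $t$, to some $w$. Furthermore $w^n(t)\rightharpoonup w(t)$ in $\cX$ for every $t$, and $w^n_t\rightharpoonup w_t$ in $L^2(0,\infty;\cH)$. By \eqref{eq:two}, at every $t$,
\[
L_{w^n}\phi\to L_w\phi,\qquad L_{w^n}w^n=L_ww^n+K_{w^n-w}w^n\rightharpoonup L_ww\qquad\text{in }\cH .
\]
Hence $w$ satisfies \eqref{eq:est2}, by lower semicontinuity. For $\phi\in\bigcup_n\cX_n$, integrate \eqref{eq:gal} over $(0,t)$ and pass to the limit by bounded convergence. By density, $w$ satisfies \eqref{eq:weak} for almost every $t$.

\textbf{(iii) The network.} Let $(U,V)$ be the network of $w$. For almost every $t$, Lemma \ref{lem:green} and \eqref{eq:weak} give
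\begin{equation}\label{eq:squares}
(v+L_ww,L_w\phi)+\frac1\sigma\sum_{l=1}^q\langle\theta_l-\eta,g_l\rangle(x_l)+\langle\xi_t,f\rangle(x_q)=0\qquad\text{for all }\phi\in\cX .
\end{equation}
Fix such a $t$. There is a $\phi=(f,g)\in\cX$ with
\[
L_w\phi=v+L_ww,\qquad g_l(x_l)=(\theta_l-\eta)(x_l),\qquad
f(x_q)=\begin{cases}0&\text{in case \eqref{eq:F}},\\ \xi_t(x_q)&\text{in case \eqref{eq:C}}.\end{cases}
\]
Indeed, each $g_l$ solves a linear first-order equation with a given value at $x_l$. Then $f_q,f_{q-1},\dots,f_1$ solve, one after another, linear second-order equations whose Cauchy data at the right endpoint are supplied by \eqref{eq:X} and the value $f(x_q)$.

For this $\phi$, the left side of \eqref{eq:squares} is a sum of squares, so each of them vanishes. This proves \eqref{eq:v}. It also gives $\xi_t(x_q)=0$ in case \eqref{eq:C}, and in both cases
\[
\partial_t(U^*V_l)=U^*(\theta_l-\eta)V_l=0\qquad\text{at }x_l .
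\]
These boundary values are locally absolutely continuous in $t$, so the matching conditions persist from $t=0$. The remaining boundary conditions follow from \eqref{eq:equiv}. Finally, \eqref{eq:strong} follows from \eqref{eq:est2}, \eqref{eq:ode}, and \eqref{eq:v}.
\end{proof}

\subsection{The Regularity and Asymptotics}\label{sec:reg}

Let $P_2=\partial_t-\sigma^2\partial_y^2$ and $P_4=\partial_t+\partial_y^4$. For $m=2$ let $J=\{0\}$. For $m=4$ let $J$ be one of $\{0,1\}$, $\{0,2\}$, $\{1,3\}$, $\{2,3\}$. On $[0,2]\times[0,1]$, consider the scalar problem
\begin{equation}\label{eq:lin}
P_mu=h,\qquad u(0,\cdot)=u_0,\qquad\partial_y^ju(\cdot,0)=\gamma_j,\quad\partial_y^ju(\cdot,1)=0\quad(j\in J).
\end{equation}
The following classical result is the only parabolic theory we use.

\begin{theorem}[Schauder estimate; a case of {\cite[Theorem 4.9]{S65}}]\label{thm:schauder}
Let $s>m$ be a non-integer, $h\in C_m^{s-m}$, $u_0\in C^s$, and $\gamma_j\in C^{(s-j)/m}$. Suppose that, whenever $j\in J$ and $mk+j<s$, the values of $\partial_t^k\partial_y^ju$ at $(0,0)$ and $(0,1)$ computed from the equation and $u_0$ agree with those computed from the boundary data. Then \eqref{eq:lin} has a solution in $C^s_m$, whose norm is at most a constant times the sum of the norms of the data.
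\end{theorem}

The complementary condition required in \cite{S65} is trivial for $m=2$. For $m=4$, $\operatorname{Re}p\ge0$, and $p\neq0$, the roots of $\lambda^4=-p$ with negative real part have the form $\lambda,\ii\lambda$. For $J=\{j,k\}$ the condition reads $\lambda^{j+k}(\ii^k-\ii^j)\ne0$, which is true.

Let $\cW_m$ be the class of functions $u$ such that $u_t$ and $u,\dots,\partial_y^mu$ are square integrable over bounded time intervals. Solutions of \eqref{eq:lin} are unique in $\cW_m$. Indeed, the difference $z$ of two solutions satisfies $\frac d{dt}\|z\|^2\le0$, because the boundary terms $zz_y$ (for $m=2$) and $zz_{yyy}-z_yz_{yy}$ (for $m=4$) vanish. Theorem \ref{thm:schauder} is therefore also a regularity statement, and we now localize it. Put
\[
Q_\tau=[\tau,\infty)\times[0,1],\qquad Q'_\tau=[\tau,\infty)\times[0,\tfrac23].
\]

\begin{lemma}\label{lem:local}
Let $u\in\cW_m$ on $Q_\tau$, and put $\gamma_j=\partial_y^ju(\cdot,0)$.
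\begin{enumerate}
\item[(a)] Let $s>m$ be a non-integer. If $u\in C_m^{s-1}(Q_\tau)$, $P_mu\in C_m^{s-m}(Q_\tau)$, and $\gamma_j\in C^{(s-j)/m}$ for $j\in J$, then $u\in C_m^s(Q'_{\tau'})$ for every $\tau'>\tau$.
\item[(b)] Suppose in addition that $\tau=0$, $s<m+1$, and $u(0,\cdot)\in C^s$. If $0\in J$, suppose also that $\gamma_0'(0)$ equals the value of $u_t(0,0)$ computed from $P_mu$ and $u(0,\cdot)$. Then $u\in C_m^s(Q_0')$.
\item[(c)] Let $m=2$ and $\tau=0$. If $u\in C_2^{3/2}(Q_0)$, $P_2u\in C_2^{1/2}(Q_0)$, $\gamma_0\in C^{7/8}$, and $u(0,\cdot)\in C^{2+\beta}$ for some $\beta\in(0,\frac12)$, then $u\in C_2^{7/4}(Q_0')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(y)$ be smooth, equal to $1$ on $[0,\frac23]$ and to $0$ near $1$. For $0<\delta<\frac12$, let $\psi(t)$ be smooth, equal to $0$ near $0$ and to $1$ on $[\delta,2]$. On $[0,2]\times[0,1]$, consider
\[
\tilde u(t,y)=\psi(t)\chi(y)\,u(\tau+n+t,y),\qquad n=0,1,2,\dots,
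\]
where in (b) and (c) we omit $\psi$ when $n=0$. It suffices to bound $\tilde u$ in the asserted space uniformly in $n$. Commuting $P_m$ with the cut-offs produces only terms in $u,\dots,\partial_y^{m-1}u$. Hence $P_m\tilde u$ is bounded, uniformly in $n$, in the space assumed for $P_mu$.

In (a), all data of $\tilde u$ vanish near $t=0$, so Theorem \ref{thm:schauder} and uniqueness give the bound. In (b) it remains to treat $n=0$. The data vanish near $y=1$. At $(0,0)$, the corner conditions with $k=0$ hold by continuity of $\partial_y^ju$. Since $s<m+1$, the only other one is $k=1$, $j=0$, which is assumed.

For (c), Theorem \ref{thm:schauder} provides $\hat u\in C_2^{2+\beta}$ with the same right side and initial value as $\tilde u$, with $\hat u(\cdot,1)=0$, and with $\hat u(\cdot,0)$ the affine function of $t$ determined by the corner conditions. Then $z=\int_0^t(\tilde u-\hat u)\,dt'\in\cW_2$ satisfies $P_2z=0$, $z(0,\cdot)=0$, and $z(\cdot,1)=0$. Its boundary value $z(\cdot,0)$ lies in $C^{15/8}$ and vanishes at $t=0$ together with its derivative. So $z\in C_2^{15/4}$, and $\tilde u=\hat u+z_t\in C_2^{7/4}$, with uniform bounds.
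\end{proof}

\begin{proof}[\textbf{The Proof of Theorem \ref{thm:main}}]
Let $(U,V)$ be given by Theorem \ref{thm:strong}. Statements such as $U\in C^s_4$ refer to each piece $U_l$.

\textbf{(i) The scalar problems.} Let $G_k$ stand for any matrix whose entries are polynomials in the entries of $U,\dots,\partial_x^kU$ and their conjugates. By \eqref{eq:cov}, we have $D_x^kU_x=\partial_x^{k+1}U+G_k$ for $k=1,2$, and the flow reads
\begin{equation}\label{eq:ext}
U_t+U_{xxxx}=G_3,\qquad V_t-\sigma^2V_{xx}=-\sigma^2V_xV^*V_x .
\end{equation}
Thus \eqref{eq:B3} says that $U(t,\cdot)\in C^2(\bar I)$ and $\Delta_lU_{xxx}=-\sigma^{-2}V_{l,x}(x_l)$. We shall apply Lemma \ref{lem:local} to the real and imaginary parts of the entries of the following functions of $(t,y)$.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccl}
function & $m$ & $J$ & $\gamma_j$, $j\in J$\\ \hline
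$U_1(x_0+y)$ & $4$ & $\{0,1\}$ & $p_0$,\quad $-\ii\Hin p_0$\\
$U_{l+1}(x_l+y)-U_l(x_l-y)$,\ \ $l<q$ & $4$ & $\{0,2\}$ & $0$,\quad $0$\\
$U_{l+1}(x_l+y)+U_l(x_l-y)$,\ \ $l<q$ & $4$ & $\{1,3\}$ & $0$,\quad $-\sigma^{-2}V_{l,x}(x_l)$\\
$U_q(x_q-y)$, case \eqref{eq:F} & $4$ & $\{2,3\}$ & $G_1(x_q)$,\quad $(G_2-\sigma^{-2}V_{q,x})(x_q)$\\
$U_q(x_q-y)$, case \eqref{eq:C} & $4$ & $\{1,3\}$ & $G_0(x_q)$,\quad $(G_2-\sigma^{-2}V_{q,x})(x_q)$\\
$V_l(x_{l-1}+y)$ & $2$ & $\{0\}$ & $p_l$\\
$V_l(x_l-y)$ & $2$ & $\{0\}$ & $U(x_l)$
\end{tabular}
\end{center}
Regularity of these functions for $0\le y\le\frac23$ gives the same regularity of $U_l$ and $V_l$ on all of $\bar I_l$.

\textbf{(ii) The starting point.} By \eqref{eq:strong}, $U_l$ (with $m=4$) and $V_l$ (with $m=2$) are bounded in $W^{m,2}$ and Lipschitz in $t$ with values in $L^2$. Apply the interpolation inequality
\[
\|\partial_x^jz\|_{L^\infty}\le C\|z\|^{1-\frac{2j+1}{2m}}\|z\|_{W^{m,2}}^{\frac{2j+1}{2m}},\qquad 0\le j<m,
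\]
to the difference $z$ of two time slices. Together with $W^{m,2}\subset C^{m-1/2}$, this gives $U\in C_4^{7/2}$ and $V\in C_2^{3/2}$ for $t\ge0$. In particular $U(\cdot,x_l)\in C^{7/8}$ and $V_xV^*V_x\in C_2^{1/2}$. Since $\alpha_2<\frac12$, Lemma \ref{lem:local}(c) applies with $\beta=\alpha_2$. We obtain
\begin{equation}\label{eq:start}
U\in C_4^{7/2},\qquad V\in C_2^{7/4}\qquad\text{for }t\ge0 .
\end{equation}

\textbf{(iii) The bootstrap.} Let $s>3$ be a non-integer. We claim that
\begin{align}
U\in C_4^s,\quad V\in C_2^{s/2}\quad&\Longrightarrow\quad U\in C_4^{s+1},\label{eq:boot1}\\
U\in C_4^{s+1},\quad V\in C_2^{s/2}\quad&\Longrightarrow\quad V\in C_2^{(s+1)/2},\label{eq:boot2}
\end{align}
where the hypotheses hold for $t\ge\tau$ and the conclusions for $t\ge\tau'$, with any $\tau'>\tau$.

In \eqref{eq:boot1} we have $G_3\in C_4^{s-3}$. The traces of $G_{j-1}$ lie in $C^{(s+1-j)/4}$, and those of $V_x$ lie in $C^{(s/2-1)/2}=C^{(s+1-3)/4}$. So $\gamma_j\in C^{(s+1-j)/4}$ in each of the first five rows of the table. In \eqref{eq:boot2} we have $V_xV^*V_x\in C_2^{s/2-1}\subset C_2^{(s+1)/2-2}$ and $\gamma_0\in C^{(s+1)/4}$. Both claims now follow from \eqref{eq:ext} and Lemma \ref{lem:local}(a).

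Start from \eqref{eq:start} and take $s=\frac72,\frac92,\dots$. It follows that $U_l$ and $V_l$ are smooth for $t>0$, and that each of their derivatives is bounded for $t\ge1$.

\textbf{(iv) The initial time.} By Lemma \ref{lem:local}(b), we may take $\tau'=\tau=0$ in \eqref{eq:boot1} if $s\le3+\alpha_1$, and in \eqref{eq:boot2} if $s\le3+2\alpha_2$. Indeed, four rows of the table have $0\in J$, and their corner conditions are the four identities \eqref{eq:cc}. For the last row we use $U_t(0,x_l)=\cL(U_{l,0})(x_l)$, which holds because $U\in C_4^{s+1}$ is assumed in \eqref{eq:boot2}.

Apply both implications with $s=3+\alpha_2<\frac72$. This gives $U\in C_4^{4+\alpha_2}$ and $V\in C_2^{2+\alpha_2/2}$ for $t\ge0$. Then apply \eqref{eq:boot1} with $s=3+\alpha_1$, and \eqref{eq:boot2} with $s=3+2\alpha_2<3+\alpha_1$. This proves \eqref{eq:reg}.

\textbf{(v) Asymptotics.} By \eqref{eq:strong}, there are times $t_j\to\infty$ along which $\|U_t\|+\|V_t\|\to0$. By (iii) and the Arzel\`a--Ascoli theorem, a subsequence of $(U,V)(t_j,\cdot)$ converges smoothly on each $\bar I_l$. The limit $(U_\infty,V_\infty)$ inherits all the boundary conditions, so it belongs to $\Theta_{\mathcal P}$. Passing to the limit in \eqref{eq:flow} gives $\cL(U_\infty)=0$ and $D_x\partial_xV_\infty=0$.
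\end{proof}

\begin{remark}
The solution is also unique in the class \eqref{eq:reg}. By Lemma \ref{lem:green}, two such solutions give solutions $w$ and $\tilde w=w+d$ of \eqref{eq:weak} for $t>0$, which are bounded and continuous in $\cX$ for $t\geq 0$. By \eqref{eq:two},
\[
\tfrac12\tfrac d{dt}\|d\|^2=-\|L_wd\|^2-(K_d\tilde w,L_wd)-(L_{\tilde w}\tilde w,K_dd)\le C\|d\|^2,
\]
so $d=0$.
\end{remark}

\subsection{The Case of a Constant Terminal Velocity}\label{sec:counter}

We finally show that \eqref{eq:C} cannot be replaced by \eqref{eq:literal}. Take $N\ge2$, $q=1$, $p_0=p_1=\Id$, $\Hin=0$, and $\varphi_1'=\varepsilon E$, where $E\in\su$ and $|E|=1$. Let $\rho$ be a smooth real function equal to $0$ near $0$ and to $x-1$ near $1$. Put
\[
U_0=\exp(\varepsilon\rho E),\qquad V_0\equiv\Id .
\]
Then $b=0$, and $a=\varepsilon\rho''E$ vanishes near both ends. So this datum satisfies \eqref{eq:B1}, \eqref{eq:B2}, \eqref{eq:literal}, and \eqref{eq:cc}. It also satisfies the compatibility conditions as printed in \cite{LLT26}.

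\begin{proposition}\label{prop:counter}
For every $\sigma>0$ and all sufficiently small $\varepsilon>0$, the problem \eqref{eq:flow}--\eqref{eq:B2}, \eqref{eq:literal} with this datum has no global $\SU$-valued solution in the class \eqref{eq:reg}.
\end{proposition}

\begin{proof}
Suppose there is one. At $x=1$ we have $\theta=\eta$, and \eqref{eq:literal} gives
\begin{equation}\label{eq:end}
\xi_t+\xi\eta=0,\qquad a_x+\tfrac12[a,\xi]=\sigma^{-2}\zeta .
\end{equation}
The skew-Hermitian part of the first equation is $\xi_t=\frac12[\eta,\xi]$. Use the two identities in the proof of Lemma \ref{lem:green} with $(f,g)=(a,b)$. Their boundary terms add up to $\langle\eta,-\frac12[a,\xi]-a_x+\sigma^{-2}\zeta\rangle(1)=0$. Hence $\frac12\frac d{dt}\|w\|^2=-\|L_ww\|^2$.

It follows that $\|w\|=O(\varepsilon)$ for all $t$, and that $\|L_ww\|\le\varepsilon^2$ at some time, which we now fix. By the second inequality in \eqref{eq:two}, the functions $\xi,a,a_x,\zeta$ are uniformly $O(\varepsilon)$. The formula for $L_ww$ then gives $\|a_{xx}\|+\|\zeta_x\|=O(\varepsilon^2)$.

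Write $\approx$ for equality up to $O(\varepsilon^2)$, uniformly in $x$, and put $Z=\zeta(1)$. Then $\zeta\approx Z$, and $\xi_{xx}\approx\sigma^{-2}Z$ by \eqref{eq:end}. Also $\xi(0)=0$ and $\xi(1)=\varepsilon EU(1)^*\approx\varepsilon E$. From \eqref{eq:ode} and $U(1)=V(1)$ we get
\[
Z\approx U(1)-\Id\approx\int_0^1\xi\,dx
=\frac{\xi(1)}2-\frac12\int_0^1x(1-x)\,\xi_{xx}\,dx
\approx\frac\varepsilon2E-\frac Z{12\sigma^2}.
\]
Thus $U(1)\approx\Id+c\,\varepsilon E$ with $c=6\sigma^2/(1+12\sigma^2)>0$, and
\[
\tr\xi(1)=\varepsilon\tr\bigl(EU(1)^*\bigr)=c\,\varepsilon^2+O(\varepsilon^3).
\]
For small $\varepsilon$ this contradicts $\xi(1)\in\su$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACCCS18} L. Abrunheiro, M. Camarinha, J. Clemente-Gallardo, J. C. Cuch\'i, and P. Santos, A general framework for quantum splines. arXiv:1811.08141.

\bibitem{BHM12} D. C. Brody, D. D. Holm, and D. M. Meier, Quantum splines. \textit{Phys. Rev. Lett.} 109 (2012), 100501.

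\bibitem{DLP19} A. Dall'Acqua, C.-C. Lin, and P. Pozzi, Flow of elastic networks: long-time existence result. \textit{Geom. Flows} 4 (2019), 83--136.

\bibitem{DLP21} A. Dall'Acqua, C.-C. Lin, and P. Pozzi, Elastic flow of networks: short-time existence result. \textit{J. Evol. Equ.} 21 (2021), 1299--1344.

\bibitem{GHMRV12} F. Gay-Balmaz, D. D. Holm, D. M. Meier, T. S. Ratiu, and F.-X. Vialard, Invariant higher-order variational problems. \textit{Commun. Math. Phys.} 309 (2012), 413--458.

\bibitem{H72} H. Hasimoto, A soliton on a vortex filament. \textit{J. Fluid Mech.} 51 (1972), 477--485.

\bibitem{LLT26} C.-C. Lin, Y.-K. Lue, and D. T. Tran, Existence of quantum splines via fourth-order gradient flows. arXiv preprint, February 2026.

\bibitem{LT26} C.-C. Lin and D. T. Tran, Higher-order Riemannian spline interpolation problems: a unified approach via gradient flows. \textit{Math. Ann.} 394 (2026), no. 61; arXiv:2312.10513.

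\bibitem{N03} L. Noakes, Null cubics and Lie quadratics. \textit{J. Math. Phys.} 44 (2003), 1436--1448.

\bibitem{NHP89} L. Noakes, G. Heinzinger, and B. Paden, Cubic splines on curved spaces. \textit{IMA J. Math. Control Inform.} 6 (1989), 465--473.

\bibitem{S65} V. A. Solonnikov, On boundary value problems for linear parabolic systems of differential equations of general form. \textit{Proc. Steklov Inst. Math.} 83 (1965); English translation, Amer. Math. Soc., Providence, RI, 1967.

\bibitem{T77} R. Temam, \textit{Navier--Stokes Equations: Theory and Numerical Analysis}. North-Holland, Amsterdam, 1977.

\end{thebibliography}
\end{document}
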